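\documentclass[10pt,journal,final,twocolumn]{IEEEtran}

\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{assum}{\bf Assumption}
\newtheorem{prop}{\bf Proposition}
\newtheorem{defn}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fb}{\mathfrak{U}}
\newcommand{\vk}{\varkappa}
\newcommand{\ve}{\varepsilon}

\title{A Short Proof of Dwell-Time Positivity\\ in Lyapunov Event-Triggered Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A control Lyapunov function (CLF) with a known decay rate suggests a simple event-triggered controller: hold the input until the CLF's decay drops to a fraction $\sigma\in(0,1)$ of that rate. Proskurnikov and Mazo proved that this controller has a locally uniformly positive dwell time, assuming Lipschitz conditions on the dynamics and the CLF's gradient, a non-degeneracy condition on the feedback, and a non-decreasing or $C^1$ rate function. In this paper, we prove their theorem, including its global part and explicit estimate, by three elementary inequalities. The proof needs no comparison lemma and treats both classes of rate functions at once. It also gives a dwell-time bound of order $1-\sigma$ instead of $(1-\sigma)^2$, and this order cannot be improved in general.
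\end{abstract}

\section{Introduction}

Since the works of Artstein~\cite{Artstein} and Sontag~\cite{Sontag}, control Lyapunov functions (CLFs) have been a standard source of stabilizing feedback laws. A digital device can update such a feedback only at isolated instants. In \emph{event-triggered} control these instants depend on the trajectory, so one has to show that they are separated by a positive \emph{dwell time}.

Tabuada~\cite{Tabuada} established this property for feedback laws that are input-to-state stable (ISS) with respect to measurement errors. For affine systems, an event-based version of Sontag's formula was given in~\cite{Marchand}. The algorithm of~\cite{Seuret} monitors the Lyapunov function's derivative and needs neither ISS nor affinity, but has no general dwell-time guarantee. Proskurnikov and Mazo obtained such a guarantee for a similar algorithm, first for exponential decay~\cite{PM18} and then for any non-decreasing or $C^1$ rate function~\cite[Theorem~1]{PM}. Their theorem relies on Lipschitz and non-degeneracy conditions (Assumptions~\ref{a.lip}--\ref{a.M} below) and allows the feedback to be discontinuous.

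The proof in~\cite[Appendix~A]{PM} has several stages. A differential inequality for the squared displacement of the state is integrated by the comparison lemma. The resulting exponential is majorized by a multiple of $\sqrt t$, which leads to an $O(\sqrt t)$ bound on the variation of the CLF's derivative. Monotone and smooth rate functions are then handled separately, the latter by means of an auxiliary triggering threshold. The same $O(\sqrt t)$ bound is used in the later designs~\cite{HLA19,HLA20}, and we know of no other proof of the theorem.

In this paper, we give a shorter proof, based on two observations. First, the maximal speed $S$ on a sampling interval of length $T$ \emph{bounds itself}: the state moves by at most $TS$, so $S$ exceeds the initial speed by at most a constant times $TS$. This one line replaces the differential inequality and the estimates of its solution. Second, monotonicity and smoothness of the rate function matter only through a one-sided Lipschitz condition, which is needed only at the instant of the event. This removes the case distinction and the auxiliary threshold. As a by-product, the dwell-time bound becomes linear, rather than quadratic, in the permitted loss of decay rate.

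We retain from~\cite{PM} the reduction to one sampling interval and the idea of comparing the CLF's derivative with its initial value by splitting a product and applying non-degeneracy. The remaining tools are classical. Absorbing a maximum into the left-hand side is the device behind the Picard--Lindel\"of theorem~\cite{Khalil}. Reading a step length off a condition at the end of the step is familiar from the analysis of Wolfe's line search~\cite[Theorem~3.2]{NW}. The only result we use without proof is the existence, uniqueness and continuation theorem for ODEs with locally Lipschitz right-hand sides~\cite{Khalil}.

Section~\ref{s.prelim} recalls the algorithm. Section~\ref{s.main} proves the dwell-time theorem and applies the same lemma to the other controllers of~\cite{PM}. Section~\ref{s.ex} tests the bound on an example, and Section~\ref{s.concl} concludes. The appendices recover the explicit constants of~\cite{PM} and discuss the assumption on the rate function.

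\section{Preliminaries and problem setup}\label{s.prelim}

Throughout, $|\cdot|$ is the Euclidean norm and $V'(x)$ is the gradient of $V$, written as a row. A function is \emph{locally bounded} if it is bounded on compact sets. The setting and notation are those of~\cite{PM}.

\subsection{CLF with known convergence rate}

We study the system
\begin{equation}\label{e.sys}
\dot x(t)=F(x(t),u(t)),\quad x(t)\in\R^d,\; u(t)\in U\subseteq\R^m.
\end{equation}
Let $V\in C^1(\R^d)$ be positive definite and radially unbounded, and put
\[
W(x,u)\dfb V'(x)F(x,u),\quad B(x)\dfb\{y:V(y)\le V(x)\}.
\]
The sets $B(x)$ are compact, and $V'(0)=0$. Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous, with $\gamma(v)>0$ for $v>0$.

\begin{defn}\cite{PM}
The function $V$ is a \emph{$\gamma$-stabilizing CLF} with feedback $\fb:\R^d\to U$ if
\begin{equation}\label{e.clf}
W(x,\fb(x))\le-\gamma(V(x))\;\;\forall x,\qquad F(0,\fb(0))=0.
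\end{equation}
\end{defn}

We fix such $V,\gamma,\fb$ and note that~\eqref{e.clf} forces $\gamma(0)=0$. Only values of $\fb$ are used as inputs, so we take $U=\fb(\R^d)$.

\subsection{Problem setup}

Given $\sigma\in(0,1)$, the control goal is
\begin{equation}\label{e.goal}
W(x(t),u(t))\le-\sigma\gamma(V(x(t)))\quad\forall t\ge0.
\end{equation}
For $\gamma(v)=\lambda v$, say, it gives $V(x(t))\le e^{-\sigma\lambda t}V(x(0))$. The algorithm of~\cite{PM} updates the input whenever~\eqref{e.goal} turns into an equality. With $t_0=0$ and $x_n\dfb x(t_n)$, it reads
\begin{equation}\label{e.alg}
\begin{gathered}
u(t)=u_n\dfb\fb(x_n),\quad t\in[t_n,t_{n+1}),\\
t_{n+1}=\inf\{t>t_n: W(x(t),u_n)=-\sigma\gamma(V(x(t)))\}.
\end{gathered}
\end{equation}
If $x_n=0$ or the set is empty, then $t_{n+1}\dfb\infty$ and the sequence terminates.

\begin{defn}
The \emph{dwell time} of the solution starting at $x_0$ is $\mathfrak T(x_0)\dfb\inf_n(t_{n+1}-t_n)$.
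\end{defn}

\textbf{Problem.} Bound $\mathfrak T(x_0)$ away from zero, uniformly over $x_0$ in a compact set.

\section{Event-Triggered, Self-Triggered and Periodic Event-Triggered Controllers}\label{s.main}

\subsection{Solutions between two events}

\begin{assum}\label{a.lip}
The map $F(\cdot,u)$ is locally Lipschitz for every $u\in U$.
\end{assum}

Let $W(x,u)<-\sigma\gamma(V(x))$, and let $\xi$ be the maximal solution of
\[
\dot\xi(t)=F(\xi(t),u),\quad\xi(0)=x.
\]
Denote by $T=T(x,u)$ the first instant at which
\begin{equation}\label{e.event}
W(\xi(T),u)=-\sigma\gamma(V(\xi(T))),
\end{equation}
with $T=\infty$ if there is none. By continuity, $T>0$ and $W(\xi,u)<-\sigma\gamma(V(\xi))\le0$ before $T$. Hence, up to time $T$, the solution stays in the compact set $B(x)$; in particular, it exists for all $t\ge0$ if $T=\infty$. Each step of~\eqref{e.alg} is therefore uniquely defined, and
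\begin{equation}\label{e.step}
x_n\in B(x_0),\qquad t_{n+1}-t_n=T(x_n,u_n)\;\text{ if }x_n\ne0.
\end{equation}
If $x_n=0$, the solution remains at the origin.

\subsection{Dwell time positivity}

Let $\vk(x)$ and $\nu(x)$ be the least Lipschitz constants on $B(x)$ of $F(\cdot,\fb(x))$ and $V'$, respectively. Write $\bar F(x)\dfb F(x,\fb(x))$. The next three assumptions, like the first, come from~\cite{PM}.

\begin{assum}\label{a.kappa}
The function $\vk$ is locally bounded.
\end{assum}

\begin{assum}\label{a.nu}
The map $V'$ is locally Lipschitz, so that $\nu(x)<\infty$ for all $x$.
\end{assum}

\begin{assum}\label{a.M}
For some locally bounded $M:\R^d\to(0,\infty)$ and all $x$,
\begin{equation}\label{e.M}
|\bar F(x)|\big(|\bar F(x)|+|V'(x)|\big)\le M(x)\,|V'(x)\bar F(x)|.
\end{equation}
\end{assum}

In~\cite{PM}, Assumption~\ref{a.M} is first stated as the pair of conditions $|\bar F|\le M_1|V'|$ and $V'\bar F\le-M_2|V'||\bar F|$, with $M_2>0$ and with $M_1$, $1/M_2$ locally bounded. These give~\eqref{e.M} with $M=(1+M_1)/M_2$, since the left-hand side of~\eqref{e.M} is at most $(1+M_1)|V'||\bar F|$.

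Finally, $\gamma$ is required in~\cite{PM} to be non-decreasing or of class $C^1[0,\infty)$. We use a weaker condition.

\begin{assum}\label{a.rho}
For every $x$ there is $\rho\ge0$ such that
\begin{equation}\label{e.rho}
\gamma(a)\le\gamma(b)+\rho\,(b-a)\quad\text{for } 0\le a\le b\le V(x).
\end{equation}
The least such $\rho$ is denoted by $\rho(x)$.
\end{assum}

If $\gamma$ is non-decreasing, then $\rho\equiv0$. If $\gamma\in C^1[0,\infty)$, then
\begin{equation}\label{e.rhoC1}
\rho(x)=\max_{0\le v\le V(x)}\max\{0,-\gamma'(v)\},
\end{equation}
and this function is globally bounded when $\inf\gamma'>-\infty$.

All the work is done in the following lemma, in which $\vk,\nu,\rho,M$ are non-negative numbers.

\begin{lemma}\label{l.key}
Let Assumption~\ref{a.lip} hold, $x\ne0$ and $u\in U$. Suppose that $F(\cdot,u)$ and $V'$ are Lipschitz on $B(x)$ with constants $\vk$ and $\nu$, and that~\eqref{e.rho} holds. Suppose also that $f_0\dfb F(x,u)$, $p_0\dfb V'(x)$ and $w_0\dfb-p_0f_0$ satisfy
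\begin{equation}\label{e.init}
\gamma(V(x))\le w_0,\qquad |f_0|(|f_0|+|p_0|)\le Mw_0.
\end{equation}
Then, with $L\dfb\max\{\vk,\nu\}$,
\begin{equation}\label{e.T}
T(x,u)\ge\frac{1-\sigma}{3LM+2\rho}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $0<w_0\le|p_0||f_0|$, we have $M\ge1$, and $L>0$ because $p_0\ne0=V'(0)$. We may thus assume that $T<\infty$ and $\vk T<1$, as otherwise~\eqref{e.T} is clear. For $t\in[0,T]$ put
\[
f(t)=F(\xi(t),u),\quad p(t)=V'(\xi(t)),\quad w(t)=-p(t)f(t).
\]

\emph{The speed.} Let $S=\max_{[0,T]}|f|$. Then $|\xi(t)-x|\le TS$ and $\xi(t)\in B(x)$, so $|f-f_0|\le\vk TS$ and $|p-p_0|\le\nu TS$. In particular, $S\le|f_0|+\vk TS$, that is,
\begin{equation}\label{e.speed}
S\le|f_0|/(1-\vk T).
\end{equation}

\emph{The decay rate.} Put $\ve\dfb LMT/(1-\vk T)^2$. By~\eqref{e.speed} and~\eqref{e.init}, on $[0,T]$ we have
\begin{equation}\label{e.w}
\begin{aligned}
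|w-w_0|&\le|p-p_0|\,|f|+|p_0|\,|f-f_0|\\
&\le LTS\,(S+|p_0|)\le\ve w_0.
\end{aligned}
\end{equation}

\emph{The event.} By~\eqref{e.w}, the CLF drops on $[0,T]$ by $\int_0^Tw\,dt\le T(1+\ve)w_0$. Hence~\eqref{e.event}, \eqref{e.rho} and~\eqref{e.init} give
\[
\begin{aligned}
(1-\ve)w_0\le w(T)&=\sigma\gamma(V(\xi(T)))\\
&\le\sigma w_0+\sigma\rho T(1+\ve)w_0.
\end{aligned}
\]
Dividing by $w_0$, we obtain
\begin{equation}\label{e.key}
1-\sigma\le\ve+\sigma\rho T(1+\ve).
\end{equation}

If~\eqref{e.T} failed, then $\vk T\le LMT<1/3$, and so $\ve\le3LMT<1$. The right-hand side of~\eqref{e.key} would then be at most $(3LM+2\rho)T<1-\sigma$, a contradiction.
\end{IEEEproof}

Define $\tau(0)\dfb\infty$ (no event follows a visit to the origin) and
\begin{equation}\label{e.tau}
\tau(x)\dfb\frac{1-\sigma}{3M(x)\max\{\vk(x),\nu(x)\}+2\rho(x)},\quad x\ne0.
\end{equation}
The main theorem is now immediate.

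\begin{theorem}\label{t.dwell}
Let Assumptions~\ref{a.lip}--\ref{a.rho} hold; the last of them holds if $\gamma$ is non-decreasing or $C^1$. Then every solution of~\eqref{e.sys},~\eqref{e.alg} is forward complete and satisfies~\eqref{e.goal}, and
\begin{equation}\label{e.dwell}
\mathfrak T(x_0)\ge\tau_{\min}(x_0)\dfb\inf_{x\in B(x_0)}\tau(x)>0.
\end{equation}
The functions $\tau_{\min}$ and $\mathfrak T$ are uniformly positive on every compact set. They are uniformly positive on $\R^d$ if $\vk,\nu,M,\rho$ are globally bounded. For $\rho$, this is the case if $\gamma$ is non-decreasing, or if $\gamma\in C^1$ and $\inf_{v\ge0}\gamma'(v)>-\infty$.
\end{theorem}

\begin{IEEEproof}
For $x\ne0$ and $u=\fb(x)$, the conditions~\eqref{e.init} are~\eqref{e.clf} and~\eqref{e.M}. Thus $T(x,\fb(x))\ge\tau(x)$ by Lemma~\ref{l.key}, and~\eqref{e.step} gives $\mathfrak T\ge\tau_{\min}$.

Let $z$ maximize $V$ over a compact set $\mathcal K$. On the compact set $B(z)$, the functions $\vk$ and $M$ are bounded, while $\nu\le\nu(z)$ and $\rho\le\rho(z)$. Hence $\tau_{\min}(x_0)\ge\tau_{\min}(z)>0$ for all $x_0\in\mathcal K$. If the four functions are globally bounded, then $\inf_{\R^d}\tau>0$.

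The sampling instants therefore do not accumulate, so the solution exists for all $t\ge0$. It satisfies~\eqref{e.goal} by construction.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{t.dwell} contains~\cite[Theorem~1]{PM}, where $\tau$ is some function determined by $\sigma,\gamma,\vk,\nu,M$. The particular $\tau$ constructed in the appendix of~\cite{PM} differs from~\eqref{e.tau} and has order $(1-\sigma)^2$ as $\sigma\to1$. That bound also follows from~\eqref{e.key}, see Appendix~\ref{app.const}, so nothing is lost quantitatively.
\end{remark}

\subsection{Self-triggered and time-triggered control}

The rest of this section derives counterparts of~\cite[Theorems~2 and~3]{PM} from the same lemma. Known values of $\tau$ make it unnecessary to monitor the state.

\begin{theorem}\label{t.self}
Let Assumptions~\ref{a.lip}--\ref{a.rho} hold, $t_0=0$, and $u(t)=\fb(x_n)$ on $[t_n,t_{n+1})$. Suppose that either $t_{n+1}=t_n+\tau(x_n)$ for all $n$, or $t_n\to\infty$ and $0<t_{n+1}-t_n\le\tau_{\min}(x_0)$ for all $n$. Then the solution is forward complete and satisfies~\eqref{e.goal}.
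\end{theorem}

\begin{IEEEproof}
Suppose that $x_n\in B(x_0)$. If $x_n=0$, the solution stays there. Otherwise $t_{n+1}-t_n\le\tau(x_n)\le T(x_n,\fb(x_n))$, so~\eqref{e.goal} holds on $[t_n,t_{n+1})$ and $x_{n+1}\in B(x_0)$. The claim follows by induction, since under the first rule each step is at least $\tau_{\min}(x_0)>0$.
\end{IEEEproof}

\subsection{Periodic event-triggered control}

Fix $\tilde\sigma\in(\sigma,1)$, $K>1$ and $h>0$. The periodic algorithm of~\cite{PM} starts with $u=\fb(x_0)$ and inspects the state $x=x(kh)$ for $k=1,2,\ldots$. It keeps the current input $u$ if
\begin{equation}\label{e.P}
\begin{gathered}
W(x,u)<-\tilde\sigma\gamma(V(x))\quad\text{and}\\
|F(x,u)|\big(|F(x,u)|+|V'(x)|\big)\le KM(x)|W(x,u)|,
\end{gathered}
\end{equation}
and otherwise replaces it by $\fb(x)$.

\begin{theorem}\label{t.per}
Let Assumptions~\ref{a.lip}--\ref{a.rho} hold. Let $\Omega=B(z)$ with $z\ne0$; if $\vk,\nu,M,\rho$ are globally bounded, $\Omega=\R^d$ is also allowed. Denote by $\bar L,\bar M,\bar\rho$ the suprema of $\max\{\vk,\nu\}$, $M$, $\rho$ over $\Omega$. If
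\[
0<h\le\frac{1-\sigma/\tilde\sigma}{3K\bar L\bar M+2\bar\rho},
\]
then the periodic algorithm ensures~\eqref{e.goal} for every $x_0\in\Omega$.
\end{theorem}

\begin{IEEEproof}
Suppose that~\eqref{e.goal} holds on $[0,kh)$, and let $x=x(kh)$. The next input is $u=\fb(x_*)$ for a current or earlier sample $x_*\in\Omega$, and $B(x)\subseteq B(x_*)$. If $x=0$, then~\eqref{e.P} fails, so $u=\fb(0)$ and the solution stays at the origin. Otherwise~\eqref{e.P} holds for $(x,u)$, either because $u$ was kept or by~\eqref{e.clf} and~\eqref{e.M}. Apply Lemma~\ref{l.key} with $\vk=\nu=\bar L$, $\rho=\bar\rho$, and with $\gamma,\sigma,M$ replaced by $\tilde\sigma\gamma$, $\sigma/\tilde\sigma$, $K\bar M$. This replacement leaves~\eqref{e.event} unchanged, so $T(x,u)\ge h$ and~\eqref{e.goal} extends to $[0,(k+1)h)$.
\end{IEEEproof}

\section{An Example}\label{s.ex}

Consider the scalar system $\dot x=-x+u$ with
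\[
V(x)=x^2/2,\quad\fb(x)=(1-k)x,\quad\gamma(v)=2kv,
\]
where $0<k<1$. For $x\ne0$ we have $\vk=\nu=1$ and $\rho=0$, and we can take $M=1+k$. Under the frozen input $\fb(x)$ the solution is $\xi(t)=(1-k+ke^{-t})x$, and~\eqref{e.event} becomes $e^{-T}=\sigma(1-k+ke^{-T})$. Thus, for every $x_0\ne0$,
\[
\mathfrak T=\ln\Big(1+\frac{1-\sigma}{\sigma(1-k)}\Big),\qquad\tau_{\min}=\frac{1-\sigma}{3(1+k)}.
\]
As $\sigma\to1$, the ratio $\mathfrak T/\tau_{\min}$ tends to $3(1+k)/(1-k)$. The order $1-\sigma$ is therefore exact. Letting $k\to0$ shows that the bound~\eqref{e.dwell} cannot be multiplied by a constant greater than $3$.

For $k=1/2$ and $\sigma=0.9$, the dwell time is about $0.20$ and~\eqref{e.tau} gives about $0.022$. The estimate of~\cite{PM}, recalled in Appendix~\ref{app.const}, gives about $2.3\cdot10^{-4}$.

\section{Conclusion}\label{s.concl}

The dwell-time theorem of Proskurnikov and Mazo follows from the inequalities~\eqref{e.speed}, \eqref{e.w} and~\eqref{e.key}. Under their Lipschitz and non-degeneracy assumptions, the argument covers all rate functions satisfying the one-sided condition~\eqref{e.rho}, and it gives a bound of the optimal order in $1-\sigma$. The same lemma justifies the self-triggered, time-triggered and periodic event-triggered controllers.

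\appendices

\section{The estimate of Proskurnikov and Mazo}\label{app.const}

The proof of Theorem~\ref{t.dwell} does not use this appendix. Fix $x\ne0$, omit the argument of $\vk,\nu,M,\rho$, and put
\[
\begin{gathered}
\mu=\sqrt e\,\max\{\vk,\nu(1+\vk\sqrt e)\},\qquad\sigma_0=\frac{1+\sigma}2,\\
\tilde\tau_s=\min\Big\{\frac{(1-s)^2}{\mu^2M^2},\frac1{1+2\vk}\Big\},\quad 0<s<1,\\
\hat\tau_\sigma=\min\Big\{\tilde\tau_{\sigma_0},\frac{\sigma_0-\sigma}{\sigma(2-\sigma_0)\rho}\Big\}.
\end{gathered}
\]
The last fraction is read as $\infty$ if $\rho=0$. The bound constructed in~\cite{PM} is $\tilde\tau_\sigma$ for non-decreasing $\gamma$ and $\hat\tau_\sigma$ otherwise.\footnote{The formula for $\rho$ in the arXiv version of~\cite{PM} has $\min\{0,-\gamma'(v)\}$. The proof there uses the quantity~\eqref{e.rhoC1}, and we read it accordingly.}

\begin{prop}
Under Assumptions~\ref{a.lip}--\ref{a.rho}, the time $T=T(x,\fb(x))$ satisfies $T\ge\hat\tau_\sigma$. If $\gamma$ is non-decreasing, then $T\ge\tilde\tau_\sigma$.
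\end{prop}

\begin{IEEEproof}
Suppose that $T<\tilde\tau_s$. Then $1-\vk T>(1+T)/2$, so~\eqref{e.key} applies, and $(1-\vk T)^2\ge(1+2T)/4\ge\sqrt{T/2}$. Consequently,
\[
\ve\le LM\sqrt{2T}\le\mu M\sqrt T<1-s.
\]
For $\rho=0$ and $s=\sigma$ this contradicts~\eqref{e.key}. If $T<\hat\tau_\sigma$, take $s=\sigma_0$. The right-hand side of~\eqref{e.key} is then less than $(1-\sigma_0)+(\sigma_0-\sigma)=1-\sigma$, again a contradiction.
\end{IEEEproof}

By~\eqref{e.step}, the estimate~\eqref{e.dwell} thus also holds with the function $\tau$ of~\cite{PM}.

\section{Discussion on Assumption~\ref{a.rho}}

An example in~\cite[Appendix~B]{PM} shows that Assumption~\ref{a.M} cannot simply be omitted. Neither can Assumption~\ref{a.rho}, even if $\gamma$ is smooth on $(0,\infty)$. Take the scalar system $\dot x=u$ with $V(x)=x^2/2$ and
\[
\gamma(v)=v\big(2+\sin(1/v)\big),\qquad\fb(x)=-\gamma(V(x))/x,
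\]
where $\gamma(0)=\fb(0)=0$. Assumptions~\ref{a.lip}--\ref{a.M} hold with $\vk=0$, $\nu\le1$ and $M=5/2$.

For $j\ge1$, choose $y_j>0$ with $1/V(y_j)=(4j-1)\pi/2$. Then $\fb(y_j)=-y_j/2$, and the solution from $y_j$ under this input is $\xi(t)=(1-t/2)y_j$. Define $s_j\in(0,2)$ by $(1-s_j/2)^2=(4j-1)/(4j+1)$. Then $s_j\to0$ and $1/V(\xi(s_j))=(4j+1)\pi/2$, whence
\[
\frac{-W(\xi(s_j),\fb(y_j))}{\gamma(V(\xi(s_j)))}=\frac1{3(1-s_j/2)}\xrightarrow[j\to\infty]{}\frac13.
\]
For $\sigma>1/3$ and large $j$, an event therefore occurs before $s_j$. Thus $\mathfrak T(y_j)\to0$ while $y_j\to0$, and the dwell time is not uniformly positive near the origin.

\end{document}
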